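# Exact Minimax Regret of Locally Private Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an unknown RKHS function when every reward is released under $\epsilon$-local differential privacy (LDP). For the squared exponential (SE) and Matérn kernels, we first raise the regret lower bounds of Zhou and Tan by a power of the horizon $T$. With finite variance, for instance, the SE bound grows from about $T^{1/2}$ to about $T^{3/4}$. We then give an algorithm whose regret matches the new bounds up to constant factors, for both bounded and heavy-tailed noise. For the SE kernel, and for Matérn kernels of smoothness $\nu$ below the dimension $d$, the match holds for all horizons, privacy levels, norm bounds and noise levels. For $\nu>d$ it holds whenever $\epsilon\le1$. In the remaining cases the bounds differ only in an additive polylogarithmic term.

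## 1 Introduction

In Bayesian optimization (BO), a learner repeatedly queries an unknown function $f$ and tries to collect nearly its maximal value. The rewards often come from people, such as patients or customers, who may not trust the learner. Under LDP, each of them randomizes the reward before sending it.

Zhou and Tan [1] introduced this problem. They proved regret lower bounds for rewards with a bounded $(1+\alpha)$-th moment. For noise bounded by $R$ and RKHS norm at most $B$, they also gave algorithms with regret $\tilde O((B+R)\gamma_T\sqrt T/\epsilon)$, where $\gamma_T$ is the maximum information gain. The two results concern different noise classes, and they do not determine the minimax regret of either class.

In this paper we determine it for both. Let $\epsilon\le1$, $n=\epsilon^2T$ and $q=2+2/\alpha$. For fixed norm and moment bounds and large $n$, the comparison is as follows.

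| Kernel | Lower bound of [1] | Minimax regret (this paper) |
|---|---|---|
| SE | $T\,n^{-2/q}(\ln n)^{d/q}$ | $\Theta\big(T\,n^{-1/q}(\ln n/\ln\ln n)^{d/q}\big)$ |
| Matérn | $T\,n^{-2\nu/(q\nu+2d)}$ | $\Theta\big(T\,n^{-\nu/(q\nu+d)}\big)$ |

**Contributions.** (i) We prove stronger lower bounds, valid for every $\epsilon>0$, every $\alpha\in(0,\infty]$ and adaptively chosen mechanisms. (ii) We give an algorithm that attains them with no logarithmic factor in the leading term. It guarantees pure LDP even when the noise is unbounded. (iii) We show that privacy amplifies only the noise level in the leading term, so that the scale $(B+R)/\epsilon$ becomes $R/\epsilon$. (iv) We find that the kernels separate when there is no noise. For $\epsilon\le1$ and $n\ge2$, the regret is then $\Theta(B/\epsilon^2)$ for SE, but $\Theta(B\ln n/\epsilon^2)$ for every Matérn kernel with $\nu>d$.

### 1.1 Related Work

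Without privacy, lower bounds for BO go back to [2], and regret $\tilde O(\sqrt{T\gamma_T})$ is attainable under finite variance [3]. The factor $(\ln T/\ln\ln T)^d$ in SE lower bounds was found on the sphere in [4], and on the cube in [5] using [6]. For Gaussian noise, [5] obtains matching bounds when $\nu<2$ and leaves a factor $\sqrt{\ln T}$ for SE and for $\nu\ge2$. Heavy-tailed BO is studied in [7, 8]. For bounded noise, combining [3] with the Laplace mechanism already gives the right power of $T$ under LDP, but with extra logarithms and the scale $B+R$.

LDP bandits with finitely many arms are treated in [9, 10, 11], and [11] finds the heavy-tailed minimax regret up to logarithms. The exponent $1/q$ originates in private mean estimation [12]. Private kernel bandits with other privacy or feedback models appear in [13, 14, 15].

Our algorithm borrows adaptive re-centering from private Gaussian estimation [16], horizon-dependent confidence levels from [17], halving of candidates from [18], local polynomials from [19], and inverse-propensity estimates from [3].

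## 2 Problem Statement and Preliminaries

Let $\mathcal D=[0,1]^d$. In round $t$, the learner uses the earlier responses and its own randomness to choose a point $x_t\in\mathcal D$ and a randomized mechanism $Q_t$, called a curator. A new user obtains the reward $y_t=f(x_t)+\eta_t$ and reveals only $\bar y_t\sim Q_t(\cdot\mid y_t)$. We write $f^*=\max_{\mathcal D}f$, $\operatorname{gap}(x)=f^*-f(x)$ and $R_T=\sum_{t\le T}\operatorname{gap}(x_t)$.

**Definition 1 ($\epsilon$-LDP).** A curator $Q$ is $\epsilon$-LDP if $Q(E\mid y)\le e^\epsilon Q(E\mid y')$ for all $y,y'\in\mathbb R$ and all measurable $E$.

**Noise Assumptions.** Given the past, $x_t$ and $Q_t$, the noise $\eta_t$ has mean zero and $L^{1+\alpha}$ norm at most $\sigma\ge0$. Here $\alpha\in(0,\infty]$, and $\alpha=\infty$ means $|\eta_t|\le\sigma$.

**Regularity Assumptions.** We assume $\|f\|_{\mathcal H}\le B$, where $\mathcal H$ is the RKHS of the SE kernel $e^{-|x-x'|^2/2l^2}$ or of the Matérn kernel with parameters $l,\nu>0$. Equivalently,
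$$f(x)=\int e^{i\omega\cdot x}F(\omega)\,d\mu(\omega)\ \text{ on }\mathcal D,\qquad \|F\|_{L^2(\mu)}\le B.\tag{1}$$
The probability measure $\mu$ is $\mathcal N(0,l^{-2}I)$ for SE. For Matérn its density is of order $(1+|\omega|^2)^{-\nu-d/2}$. In particular $|f|\le B$.

Let $R_T^*$ be the infimum of the worst-case $\mathbb E R_T$ over learners that know these parameters and use only $\epsilon$-LDP curators. Constants, including those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $d,l,\nu,\alpha$. They never depend on $T,\epsilon,B,\sigma$.

**Critical Accuracy.** Put
$$\kappa=e^\epsilon+e^{-\epsilon}-2,\qquad s_0=1+1/\kappa,\qquad q=2+2/\alpha,\qquad p=\max\{2,q/2\}.$$
Then $\kappa\asymp\epsilon^2$ for $\epsilon\le1$, and $\kappa\asymp e^\epsilon$ for $\epsilon\ge1$. For $g\in(0,B]$ and $L=\ln(e^eB/g)$, define
$$s(g)=\Big(1+\frac\sigma g\Big)^p+\frac1\kappa\Big(1+\frac\sigma g\Big)^q,\qquad N(g)=\begin{cases}(L/\ln L)^d&\text{SE},\\ (B/g)^{d/\nu}&\text{Matérn}.\end{cases}$$
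One may read $s(g)$ as the number of responses needed to evaluate one point to accuracy $g$, and $N(g)$ as the effective number of arms at that accuracy. Both are nonincreasing in $g$. The regret is governed by
$$\Delta=\sup\{g\in(0,B]:N(g)s(g)\ge T\}.$$
We always have $T\le N(\Delta)s(\Delta)$. If $\Delta<B$, then equality holds and $T>s_0$.

## 3 Lower Bounds

The following theorem applies to all learners and curators.

**Theorem 1.** *For both kernels and all $T\ge1$, $\epsilon>0$, $B>0$, $\sigma\ge0$,*
$$R_T^*\gtrsim T\Delta+B\min\{T,s_0\}.$$
*For Matérn kernels we also have $R_T^*\gtrsim B\kappa^{-1}\ln(1+\kappa T)$. If $\Delta\le\sigma$, the bound $T\Delta$ holds even when the rewards themselves must have $L^{1+\alpha}$ norm at most $\sigma$.*

**Remark 1.** Theorem 1 of [1] assumes $\mathbb E|y_t|^{1+\alpha}\le v$. The last statement covers that class, with $\sigma=v^{1/(1+\alpha)}$. Noise in that class has norm at most $2\sigma$, so our upper bounds apply to it as well.

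*Proof sketch.* We hide one of about $N(\Delta)$ bumps of height about $\Delta$. The reward reveals the bump through a rare spike of probability $u\approx(\Delta/\sigma)^{q/2}$. The proof in [1] passes through Pinsker's inequality and bounds the information in a response by a multiple of $u$. We use the bound $O(\kappa u^2)$. For SE, we also pack more bumps by building them from Hermite–Fejér polynomials. Appendix A has the details. ∎

## 4 Algorithms and Upper Bounds

The learner maintains one public number $c$, a lower estimate of $f^*$. Users clip their rewards to a window around $c$. Only nearly optimal points need accurate estimates, so the width of the window is set by the noise and the current accuracy.

### 4.1 Dyadic Response Mechanism

The curator combines rounding to powers of two [20] with randomized response [21].

**Curator 1: DR$(c,\tau)$.** Let $K=\lfloor\epsilon\rfloor$, $\mathcal Z=\{0\}\cup\{\pm2^{-i}:0\le i\le K\}$ and $\pi=(e^\epsilon-1)/(e^\epsilon-1+|\mathcal Z|)$. On receiving $y$:

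1. Clip $y-c$ to $[-\tau,\tau]$, obtaining $Y$.
2. Round $Y/\tau$ at random, without bias, to one of its two neighbors in $\mathcal Z$, obtaining $U$.
3. With probability $\pi$ let $Z=U$. Otherwise draw $Z$ uniformly from $\mathcal Z$.
4. Return $\bar y=c+\tau Z/\pi$.

**Lemma 1.** *DR$(c,\tau)$ is $\epsilon$-LDP, and*
$$\mathbb E[\bar y-c\mid y]=Y,\qquad \mathbb E[(\bar y-c)^2\mid y]\lesssim Y^2+\tau^2/\kappa,\qquad|\bar y-c|\lesssim\tau\sqrt{s_0}.$$

*Proof.* See Appendix B. ∎

Fix $\Gamma=2^d+1$, $C_1=4\sum_{r\ge1}2^{-r/(4q)}$ and $A=40\Gamma+2C_1+8$. For $0<\gamma\le g$, let $Q(c,g,\gamma)$ denote DR$(c,\tau)$ with
$$\tau=(A+1)(g+\sigma)\xi^{1/\alpha},\qquad \xi=(g+\sigma)/\gamma.$$

### 4.2 Polynomial Approximation and Design

Let $\mathcal P_m$ be the space of polynomials on $\mathbb R^d$ of total degree at most $m$. Put $\theta=\min\{\nu,1\}/2$ for Matérn and $\theta=1/2$ for SE.

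**Lemma 2.** *For $g\in(0,B]$ there are a power of two $b=b(g)\ge1$ and an integer $m=m(g)\ge1$, both nonincreasing in $g$, with $(bm)^d\lesssim N(g)$ and the following property. For every admissible $f$ and every cube of side $1/b$ in $\mathcal D$, there is $P\in\mathcal P_m$ such that, on that cube, $\psi=f-P$ satisfies*
$$|\psi|\le g,\qquad|\psi(x)-\psi(x')|\le g\,(b\|x-x'\|_\infty)^\theta.$$
*For Matérn kernels, $m$ is constant.*

Clipping creates a bias, which a least-squares estimate could amplify. The next lemma gives estimates with bounded $\ell^1$ weights on an arbitrary active set.

**Lemma 3.** *Let $X\subset\mathbb R^d$ be finite and nonempty, and let $m\ge1$. There are weights $\lambda:X\to(0,1]$, whose sum $|\lambda|$ is an integer at most $(3m)^d$, and vectors $a_x\in\mathbb R^X$ for $x\in X$, with the following properties. Write*
$$\|a\|_\lambda=\max\Big\{\sum_z|a(z)|,\ \max_z|a(z)|/\lambda(z)\Big\}.$$

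*(i) $P(x)=\sum_za_x(z)P(z)$ for all $P\in\mathcal P_m$, and $\|a_x\|_\lambda\le\Gamma$.*

*(ii) For each $\zeta\in(0,1]$, the set $X$ splits into $O(m^d\zeta^{-2d})$ classes, within each of which $\|a_x-a_{x'}\|_\lambda\le\zeta$.*

Both lemmas are proved in Appendix C. Lemma 3 is an auxiliary tool related to polynomial meshes [22], and we claim no priority for it. Its proof uses log-determinant designs as in [23], a product kernel of de la Vallée Poussin type, and a count of jets in the spirit of Seshadri constants [24].

### 4.3 Re-Centered Elimination (RCE) Algorithm and Regret

If $\Delta=B$, every learner has regret at most $2T\Delta$, so assume $\Delta<B$. Let $J\ge0$ be the largest integer with $B2^{-J}\ge\max\{\Delta,Bs_0/T\}$. The algorithm runs through levels $j=J,\dots,0$ with
$$g_j=B2^{j-J},\qquad b_j=b(g_j),\qquad m_j=m(g_j),\qquad D_j=m_j^d,\qquad N_j=b_j^dD_j,$$
$$\delta_j=(16H^2)^{-(j+2)}D_j^{-\mathbf 1\{g_j>\sigma\}},\qquad n_j=\lceil C_2\,s(g_j)\ln(2/\delta_j)\rceil.$$
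The constants $C_2$ and $H$ are fixed in Appendix D.1. The *cells* of level $j$ form the dyadic partition of $\mathcal D$ into cubes of side $1/b_j$. These partitions are nested.

**Algorithm 1: LDP-RCE.** Let $X_J$ be a uniform grid, fine enough to contain a point of gap at most $g_0$ for every admissible $f$. Take any incumbent $w\in X_J$ and set $c=-B$. For $j=J,\dots,0$, with $g=g_j$:

1. **Estimate.** In each cell that meets $X_j$, apply Lemma 3 with degree $m_j$ to the points of $X_j$ in the cell. Play $n_j|\lambda|$ independent draws from $\lambda/|\lambda|$ through $Q(c,g,g)$. For the active points $x$ of the cell, set
$$\hat f(x)=c+\frac1{n_j}\sum_t\frac{a_x(x_t)}{\lambda(x_t)}(\bar y_t-c).$$
2. **Select.** Shortlist the $N_j$ points of $X_j$ with the largest $\hat f$, or all of $X_j$ if it is smaller. In rounds $r=1,2,\dots$, pair up the remaining candidates, with at most one bye. Play each paired point $r\lceil2^{r/4}\rceil n_j$ times through $Q(c,g,2^{-r/(4q)}g)$, and keep the point with the larger average in each pair. Stop when one point $w'$ remains.
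3. **Re-center.** Play $w'$ for $\lceil\sqrt{N_j}\rceil n_j$ rounds through $Q(c,g,g)$, and let $\hat y$ be the average response. If $\hat y-2g>c$, set $(w,c)\leftarrow(w',\hat y-2g)$.
4. **Group.** In each cell, take the classes of Lemma 3(ii) with $\zeta=4^{-j}$. Intersect them with a partition of the cell into $\lceil4^{j/\theta}\rceil^d$ equal cubes. Cut each resulting set into as few *groups* of size at most $H^{j+2}$ as possible.
5. **Eliminate.** From each group take one maximizer $x$ of $\hat f$. Put it in $X_{j-1}$ if $\hat f(x)\ge c-6\Gamma g$.

After level $0$, or if the active set becomes empty, play $w$. Stop at time $T$.

**Theorem 2.** *LDP-RCE is $\epsilon$-LDP, and $\mathbb ER_T\lesssim T\Delta+E_T$, where*
$$E_T=\begin{cases}0&\text{Matérn, }\nu<d,\\ Bs_0\ln^2(1+T/s_0)&\text{Matérn, }\nu=d,\\ Bs_0\ln(1+T/s_0)&\text{Matérn with }\nu>d\text{, or SE}.\end{cases}$$

*Proof sketch.* The last levels have constant confidence, so some bad points survive. Each point has sampling weight at most one, so it suffices to bound the expected number of such points. Grouping keeps the active set small enough for this bound, and it loses only $O(2^{-j}g_0)$ in value at level $j$. The selection step locates $f^*$ without a union bound over all candidates. Appendix D has the details. ∎

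**Corollary 1.** *Let $\epsilon\le1$ and $\sigma>0$, and let $n=\epsilon^2T$ exceed a threshold depending on $B/\sigma$. Then*
$$R_T^*\asymp\sigma T\Big(\frac{(\ln n/\ln\ln n)^d}{n}\Big)^{1/q}\ \text{ for SE},\qquad R_T^*\asymp T\Big(\frac{B^d\sigma^{q\nu}}{n^\nu}\Big)^{\frac1{q\nu+d}}\ \text{ for Matérn with any }\nu>0.$$

*Proof.* For such $n$ we have $\Delta<\min\{B,\sigma\}$ and $N(\Delta)(\sigma/\Delta)^q\asymp n$. Solving for $\Delta$ gives the stated values of $T\Delta$. Moreover $T\Delta\gtrsim\sigma\epsilon^{-2}\sqrt n\gtrsim E_T$. ∎

**Remark 2.** For noise bounded by $R$, one may also use the single fixed curator DR$(0,B+R)$. It never clips, so its responses are unbiased and of size $O((B+R)\sqrt{s_0})$. The estimates (4) and (5) below then hold with $\sigma=B+R$, and hence so does Theorem 2. Re-centering is what reduces $B+R$ to $R$.

### 4.4 Low Noise Case

The term $E_T$ matters only when $\sigma/B$ is very small. Theorem 1 shows that it is necessary for $\nu>d$ and $\epsilon\le1$. For SE the logarithm can be removed, because accurate values near one point determine $f$ everywhere.

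**Theorem 3.** *For all $T\ge1$, $B>0$ and $\sigma\ge0$,*
$$R_T^*\asymp\begin{cases}T\Delta+B\min\{T,s_0\}&\text{SE, all }\epsilon>0,\\ T\Delta&\text{Matérn, }\nu<d,\text{ all }\epsilon>0,\\ T\Delta+B\epsilon^{-2}\ln(1+\epsilon^2T)&\text{Matérn, }\nu>d,\ \epsilon\le1.\end{cases}$$

*Proof.* Everything except the SE upper bound follows from Theorems 1 and 2. That bound is proved in Appendix D.3. ∎

## 5 Conclusion

We determined the minimax regret of LDP BO for the SE and Matérn kernels. Under a moment assumption, it exceeds the previous lower bounds by a power of $T$. The exact additive polylogarithmic term remains open for $\nu=d$, and for $\nu>d$ with large $\epsilon$. We have not addressed computational efficiency or adaptation to unknown parameters.

## A Proof of Theorem 1

We follow the averaging scheme of [2] and use the spike rewards of [7, 1].

### A.1 Construction of a function class

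For each $m\ge1$ we construct $M=m^d$ functions with
$$\phi_i\ge0,\qquad\sum_i\phi_i\le1,\qquad\max_{\mathcal D}\phi_i\ge c_0:=e^{-d/2l^2}.$$

**Matérn.** Fix a smooth $\phi$ with values in $[0,1]$, maximum $1$ and support in $(0,1)^d$. Take the functions $\phi(mx-i)$ for $i\in\{0,\dots,m-1\}^d$. Their supports are disjoint. By (1), their squared norms are
$$\lesssim\int m^{-2d}|\hat\phi(\omega/m)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega\lesssim m^{2\nu}.$$

**SE.** Let $t_1,\dots,t_m$ be the zeros of the Chebyshev polynomial $T_m$. The Hermite–Fejér polynomials
$$(1-tt_i)\Big(\frac{T_m(t)}{m(t-t_i)}\Big)^2$$
have degree below $2m$, are nonnegative on $[-1,1]$, sum to $1$, and equal $1$ at their own node [25]. Rescale them to $[0,1]$ and take tensor products $P_i$. Put $\phi_i=e^{-|x|^2/2l^2}P_i$.

Markov's inequality for polynomials gives $|\partial^\beta P_i(0)|\le(8m^2)^{|\beta|}$. The SE kernel has the features $e^{-|x|^2/2l^2}x^\beta/(l^{|\beta|}\sqrt{\beta!})$. Hence
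$$\|\phi_i\|_{\mathcal H}^2\le\sum_{\beta\in\{0,\dots,2m-1\}^d}\frac{(8m^2l)^{2|\beta|}}{\beta!}\le e^{Cm\ln(2m)}.$$

**Choice of $m$.** Fix a large constant integer $m_0\ge4/c_0$. Given $g\in(0,B]$, take $m=\lceil m_0(B/g)^{1/\nu}\rceil$ for Matérn. For SE take $m=\max\{m_0,\lfloor c_2L/\ln L\rfloor\}$ with $c_2$ small.

In both cases $M\ge4/c_0$, $M\gtrsim N(g)$ and $\|\phi_i\|_{\mathcal H}\le C(m_0)B/g$. For Matérn we have $M\ge m_0^dN(g)$. The *class at scale $g$* consists of the functions $f_i=h\phi_i$ with $h=c_1g$. The constant $c_1\le1/4$ is chosen after $m_0$, and is small enough that $\|f_i\|_{\mathcal H}\le B/3$. Put $f_0=0$.

### A.2 Construction of reward distributions

Let $Q$ be $\epsilon$-LDP, and let $W,W'$ be its output laws under any two reward laws. The ratio $dW/dW'$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean one under $W'$. Its variance is therefore at most $(e^\epsilon-1)(1-e^{-\epsilon})=\kappa$. Thus
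$$\mathrm{KL}(W\|W')\le\chi^2(W\|W')\le\kappa.\tag{2}$$

Now suppose $h\le\sigma/4$. Write $W_i$ for the law of the response at $x$ when the mean reward is $f_i(x)$. We use two families of rewards. In both, the reward has $L^{1+\alpha}$ norm at most $\sigma/2$, so the noise has norm at most $\sigma$.

**Sign rewards.** Let $y=\pm\sigma/2$ with mean $f_i(x)$. By data processing,
$$\mathrm{KL}(W_0\|W_i)\le-\tfrac12\ln\big(1-(2f_i(x)/\sigma)^2\big)\le(2h/\sigma)^2\phi_i(x).$$

**Spike rewards.** Put $\bar h=(\sigma/2)(\sigma/2h)^{1/\alpha}$. Let $y=\bar h$ with probability
$$u=f_i(x)/\bar h=(2h/\sigma)^{q/2}\phi_i(x)\le1/2,$$
and let $y=0$ otherwise. Then $W_i=(1-u)W_0+uW$ with $W=Q(\cdot\mid\bar h)$. This gives $\mathrm{KL}(W_0\|W_i)\le-\ln(1-u)\le2u$. Also $W_0-W_i=-\frac u{1-u}(W-W_i)$, so (2) gives $\mathrm{KL}(W_0\|W_i)\le\chi^2(W_0\|W_i)\le4\kappa u^2$.

Choosing the better family, we obtain for every $x$ and every curator
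$$\mathrm{KL}(W_0\|W_i)\le\iota\,\phi_i(x),\qquad\iota=\min\big\{(2h/\sigma)^2,\ 2(2h/\sigma)^{q/2},\ 4\kappa(2h/\sigma)^q\big\}.\tag{3}$$

### A.3 A preliminary lemma

Fix a learner and $T'\le T$. Let $\mathbb P_i$ be the law of $(x_1,\dots,x_{T'})$ under $f_i$, and put $\overline{\mathrm{TV}}=M^{-1}\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)$.

**Lemma 4.** *If $\overline{\mathrm{TV}}\le c_0/4$, then $\mathbb ER_T\ge c_0hT'/2$ under some $f_i$. The hypothesis holds if $M^{-1}\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le c_0^2/8$.*

*Proof.* We have $\sum_{t\le T'}\phi_i(x_t)\in[0,T']$ and $\sum_i\phi_i\le1$. Hence
$$\frac1M\sum_i\mathbb E_i\sum_{t\le T'}\phi_i(x_t)\le\frac{T'}M+T'\,\overline{\mathrm{TV}}\le\frac{c_0T'}2.$$
Since $\max f_i\ge c_0h$, the first claim follows. The second follows from Pinsker's and Jensen's inequalities. ∎

### A.4 Analysis of expected cumulative regret

**The term $B\min\{T,s_0\}$.** Use scale $B$, no noise, and $T'=\min\{T,1+\lfloor c_0^2/(8\kappa)\rfloor\}$. Note that $T'\gtrsim\min\{T,s_0\}$. The first $T'$ actions depend on only $T'-1$ responses. By the chain rule and (2), each divergence is at most $\kappa(T'-1)\le c_0^2/8$. Lemma 4 applies.

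**The term $T\Delta$ when $\Delta\le\sigma$.** Use scale $\Delta$, $T'=T$ and the rewards of A.2. Then
$$\iota\le8c_1\min\{(\Delta/\sigma)^p,\kappa(\Delta/\sigma)^q\}\lesssim c_1/s(\Delta).$$
By the chain rule and (3), the average divergence is at most $\iota T/M$. This is $\lesssim c_1T/(N(\Delta)s(\Delta))\le c_1$. For small $c_1$, Lemma 4 applies.

**The term $T\Delta$ when $\Delta>\sigma$.** Now $T\lesssim s_0N(\Delta)$. For SE, $\Delta N(\Delta)\lesssim B$. Hence $T\Delta\lesssim B\min\{T,s_0\}$, and this case is already covered.

For Matérn, use scale $\Delta$, $T'=T$ and no noise. The runs under $f_0$ and $f_i$ can be coupled until the first play in $\{\phi_i>0\}$. These sets are disjoint, so $\overline{\mathrm{TV}}\le T/M$. By (2) and the chain rule, the average divergence is at most $\kappa T/M$. Since $s_0\min\{1,\kappa\}\le2$, we have $\min\{1,\kappa\}\,T/M\lesssim m_0^{-d}$. For large $m_0$, Lemma 4 applies.

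**The logarithmic term.** Take two Matérn bumps at scale $B$, with no noise. Let $R$ and $R'$ be the expected regrets under $f_1$ and $f_1+2f_2$. Let $V$ count the plays in $\{\phi_2>0\}$.

Each such play costs $h$ under $f_1$. Every other play costs at least $h$ under $f_1+2f_2$. By (2), the divergence between the two runs is at most $\kappa\,\mathbb E_{f_1}V\le u$, where $u=\kappa\max\{R,R'\}/h$.

The Bretagnolle–Huber inequality [26, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. With $E=\{V\ge T/2\}$ it gives $R+R'\ge hTe^{-u}/4$. Therefore $1+\kappa T\le1+8ue^u\le e^{9u}$, and
$$\max\{R,R'\}\ge\frac{h\ln(1+\kappa T)}{9\kappa}.\qquad∎$$

## B Proof of Lemma 1

Whatever the input, each output has probability between $(1-\pi)/|\mathcal Z|$ and $\pi+(1-\pi)/|\mathcal Z|$. The ratio of these numbers is $e^\epsilon$, which proves privacy. Since $\mathcal Z$ is symmetric, $\mathbb E[Z\mid y]=\pi Y/\tau$, which gives the mean.

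If $\epsilon<1$, then $\pi\ge\epsilon/5$. Thus $|\bar y-c|\le5\tau/\epsilon$, which gives both remaining bounds.

If $\epsilon\ge1$, then $|\mathcal Z|=2K+3\le3(e^\epsilon-1)$. Thus $\pi\ge1/4$ and $|\bar y-c|\le4\tau$. Also $U^2\le4(Y/\tau)^2+4^{-K}$ and $\sum_{z\in\mathcal Z}z^2\le8/3$. Hence
$$\mathbb E[(Z/\pi)^2\mid y]\le\frac{4(Y/\tau)^2+4^{-K}}\pi+\frac{8/3}{\pi(e^\epsilon-1)}\lesssim(Y/\tau)^2+e^{-\epsilon}.\qquad∎$$

## C Proofs of Lemmas 2 and 3

### C.1 Proof of Lemma 2

**Matérn.** Split the integral (1) at $|\omega|=b$ and take real parts, so that $f=f_{\rm lo}+f_{\rm hi}$. By Cauchy–Schwarz,
$$\int_{|\omega|>b}|\omega|^t|F|\,d\mu\lesssim Bb^{t-\nu}\quad(0\le t<\nu),\qquad\int_{|\omega|\le b}|\omega|^t|F|\,d\mu\lesssim Bb^{t-\nu}\quad(t>\nu).$$
Taking $t=0$ and $t=\theta$ gives $|f_{\rm hi}|\lesssim Bb^{-\nu}$ and $|f_{\rm hi}(x)-f_{\rm hi}(x')|\lesssim Bb^{-\nu}(b\|x-x'\|_\infty)^\theta$.

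Let $m=\lceil\nu\rceil$, and let $P$ be the degree-$m$ Taylor polynomial of $f_{\rm lo}$ at a point of the cube. Taking $t=m+1$ gives $|f_{\rm lo}-P|\lesssim Bb^{-\nu}$ and $|\nabla(f_{\rm lo}-P)|\lesssim Bb^{1-\nu}$ on the cube. Let $b(g)$ be the least power of two with $CBb^{-\nu}\le g$.

**SE.** By (1), Cauchy–Schwarz and the Gaussian moments,
$$\|\partial^\beta f\|_\infty\le B(\sqrt2/l)^{|\beta|}\sqrt{\beta!}.\tag{$*$}$$
So the degree-$m$ Taylor remainder on $\mathcal D$ and its Lipschitz constant are at most $BC^m/\sqrt{m!}$. Take $b=1$, and let $m(g)$ be the least $m\ge1$ for which this is at most $g$. Then $m(g)\lesssim L/\ln L$. ∎

For both kernels, the same estimates give $|f(x)-f(x')|\lesssim B\|x-x'\|_\infty^\theta$ on $\mathcal D$.

### C.2 Two auxiliary lemmas

For $t\in\mathbb R^X$ and $k\in\{1,2\}$, let $V_k=\{(e^{t_z/2}P(z))_{z\in X}:P\in\mathcal P_{km}\}$. Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put $\lambda_k(z)=\Pi_k(z,z)$. Then $0<\lambda_1\le\lambda_2\le1$.

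**Lemma 5.** *For some $t$, we have $\lambda_2\le\Gamma\lambda_1$ on $X$.*

*Proof.* For $Y\subseteq X$ let $\mathrm{rk}_k(Y)=\dim\mathcal P_{km}|_Y$. We first show that $\mathrm{rk}_2(Y)\le2^d\,\mathrm{rk}_1(Y)$.

Order the monomials by degree and then lexicographically. Call a monomial *standard* if, on $Y$, it is not a combination of smaller ones. Then $\mathrm{rk}_k(Y)$ counts the standard monomials of degree at most $km$. A multiple of a nonstandard monomial is nonstandard. So $x^\beta\mapsto x^{\lfloor\beta/2\rfloor}$ sends standard monomials of degree at most $2m$ to standard monomials of degree at most $m$. This map is at most $2^d$-to-one, which proves the claim.

Let the columns of $G_k$ be a basis of $\mathcal P_{km}|_X$, and put $F_k(t)=\ln\det(G_k^\top\operatorname{diag}(e^t)G_k)$. Then $\partial F_k/\partial t_z=\lambda_k(z)$. By the Cauchy–Binet formula, $F_k(t)$ is within a bounded distance of $\max_S\sum_{z\in S}t_z$, where $S$ ranges over the row bases of $G_k$. For $t\ge0$, choosing rows greedily shows that this maximum equals $\int_0^\infty\mathrm{rk}_k(\{z:t_z>u\})\,du$.

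On nonempty sets, $\mathrm{rk}_2-\Gamma\,\mathrm{rk}_1\le-1$. It follows that
$$F_2(t)-\Gamma F_1(t)\le C(X,m)-\|t\|_\infty\qquad\text{on }[0,\infty)^X.$$
So $F_2-\Gamma F_1$ attains its maximum on this orthant. At a maximizer, every partial derivative is nonpositive. ∎

**Lemma 6.** *Let $\Phi$ be a vector of polynomials that span $\mathcal P_k$, where $k\ge1$, and let $\rho\in(0,1]$. Suppose the unit vectors $e_i=\Phi(x_i)/|\Phi(x_i)|$, $i\le M$, satisfy $|\langle e_i,e_j\rangle|\le1-\rho$ for $i\ne j$. Then $M\le(6k/\rho)^d$.*

*Proof.* Let $n$ be large and $u=\lfloor\rho n/6\rfloor$. The coordinates of $\Psi=\Phi^{\otimes n}$ span $\mathcal P_{kn}$. So all values and derivatives of $\Psi$ lie in a space of dimension $\binom{kn+d}d$.

Let $W_i$ be the span of the $\partial^\beta\Psi(x_i)$ with $|\beta|\le u$. These derivative functionals are linearly independent on $\mathcal P_{kn}$, so $\dim W_i=\binom{u+d}d$.

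By the Leibniz rule, $W_i$ lies in the span of the elementary tensors that have all but at most $u$ factors equal to $e_i$. Put $S_i=(I+e_ie_i^\top)/2$. Then $W_i$ lies in the sum of the eigenspaces of $S_i^{\otimes n}$ with eigenvalue at least $2^{-u}$. So each unit vector $w_i\in W_i$ equals $S_i^{\otimes n}w_i'$ with $|w_i'|\le2^u$.

For $i\ne j$ we have $\|S_iS_j\|\le(3+|\langle e_i,e_j\rangle|)/4\le1-\rho/4$. Therefore
$$|\langle w_i,w_j\rangle|\le4^ue^{-\rho n/4},$$
which tends to $0$ because $(\ln4)/6<1/4$. Once it is below $1/M$, the sum of the $W_i$ is direct, by diagonal dominance. Thus $M\binom{u+d}d\le\binom{kn+d}d$. Let $n\to\infty$. ∎

### C.3 Proof of Lemma 3

Take $t$ from Lemma 5 and put $\lambda=\lambda_2$. Then $|\lambda|=\dim V_2\le(3m)^d$. Every $v\in V_2$ satisfies $|v(z)|\le|v|\sqrt{\lambda(z)}$. With Cauchy–Schwarz, this shows that pointwise products satisfy $\|uv\|_\lambda\le|u||v|$ for $u,v\in V_2$.

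Let $u_x$ and $v_x$ be the $x$-th columns of $\Pi_1$ and $\Pi_2$, scaled to unit length. For $P\in\mathcal P_m$ we have $Pu_x\in V_2$. Hence
$$\langle Pu_x,v_x\rangle=\frac{P(x)u_x(x)}{\sqrt{\lambda_2(x)}}=P(x)\sqrt{\lambda_1(x)/\lambda_2(x)}.$$
Taking $P=1$ gives $\langle u_x,v_x\rangle=\sqrt{\lambda_1(x)/\lambda_2(x)}\ge\Gamma^{-1/2}$. So $a_x=u_xv_x/\langle u_x,v_x\rangle$ satisfies (i).

For (ii), choose a basis $\Phi_k$ of $\mathcal P_{km}$ in two parts. The first part is orthonormal for the weights $e^{t_z}$ on $X$, and the second is a basis of the polynomials that vanish on $X$. Then $\Pi_k(x,x')=e^{(t_x+t_{x'})/2}\langle\Phi_k(x),\Phi_k(x')\rangle$ on $X$.

The coordinates of $\Phi=\Phi_1\otimes\Phi_2$ span $\mathcal P_{3m}$. The cosine between $\Phi(x)$ and $\Phi(x')$ is $\langle u_x,u_{x'}\rangle\langle v_x,v_{x'}\rangle$. Take a maximal subset of $X$ whose pairwise cosines are at most $1-\rho$ in absolute value. By Lemma 6 it has at most $(18m/\rho)^d$ points. Assign each $x$ to a point $x'$ of this subset with absolute cosine above $1-\rho$.

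For suitable signs, $u'=\pm u_{x'}$ and $v'=\pm v_{x'}$ are within $\sqrt{2\rho}$ of $u_x$ and $v_x$. So $\|u_xv_x-u'v'\|_\lambda$ and $|\langle u_x,v_x\rangle-\langle u',v'\rangle|$ are both at most $2\sqrt{2\rho}$. Since $a_{x'}=u'v'/\langle u',v'\rangle$,
$$\|a_x-a_{x'}\|_\lambda\le2\sqrt{2\rho}\,(\sqrt\Gamma+\Gamma)\le6\Gamma\sqrt\rho.$$
Take $\rho=(\zeta/(12\Gamma))^2$. ∎

## D Proofs of Theorems 2 and 3

### D.1 Preliminaries

We use Freedman's inequality [27]. If martingale differences are bounded by $M$ and their conditional variances sum to at most $V$, then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2Mt/3))$.

**Lemma 7.** *Put $S=(g/\gamma)^qs(g)$. There is a constant $C_2$ such that the following hold, conditionally on any past.*

*(a) Suppose $f(x)\le c+A(g+\sigma)$. Let $\hat y$ be the average of $n$ responses at $x$ through $Q(c,g,\gamma)$. With probability at least $1-2e^{-n/(C_2S)}$, we have $\hat y\le\max\{f(x),c\}+2\gamma$, and also $|\hat y-f(x)|\le2\gamma$ if $f(x)\ge c-A(g+\sigma)$.*

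*(b) Let $X,\lambda$ be as in Lemma 3. Suppose $|f-c|\le A(g+\sigma)$ on $X$ and $\|a\|_\lambda\le1$. Play $n|\lambda|$ independent draws from $\lambda/|\lambda|$ through $Q(c,g,g)$. With probability at least $1-2e^{-n/(C_2s(g))}$,*
$$\Big|\frac1n\sum_t\frac{a(x_t)}{\lambda(x_t)}(\bar y_t-c)-\sum_za(z)(f(z)-c)\Big|\le2g.$$

*Proof.* Consider one response at $x$, and let $u$ be $f(x)-c$ clipped to $[-\tau,\tau]$. Then $|Y-u|\le\min\{|\eta|,2\tau\}$. Note that $\tau\asymp\gamma\xi^{q/2}$, $\sigma\le\gamma\xi$ and $\xi^p+\xi^q/\kappa\le S$.

The mean of $\min\{\eta^2,4\tau^2\}$ is at most $\sigma^2$ if $\alpha\ge1$, and at most $\sigma^{1+\alpha}(2\tau)^{1-\alpha}$ if $\alpha<1$. In both cases it is $\lesssim\gamma^2\xi^p$. Lemma 1 therefore gives
$$|\bar y-c|\lesssim\gamma S,\qquad\mathbb E(\bar y-c)^2\lesssim u^2+\gamma^2S.\tag{4}$$

Suppose $|f(x)-c|\le A(g+\sigma)$. Then $u^2\lesssim\gamma^2S$, and clipping moves $y-c$ by at most $(|\eta|-\tau')_+$, where $\tau'=(g+\sigma)\xi^{1/\alpha}$. This quantity vanishes if $\alpha=\infty$. Otherwise its mean is at most $\sigma^{1+\alpha}/\tau'^\alpha\le\gamma$. Thus
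$$|\mathbb E\bar y-f(x)|\le\gamma,\qquad\mathbb E(\bar y-c)^2\lesssim\gamma^2S.\tag{5}$$
Freedman's inequality with $t=n\gamma$ gives (a) in this case.

Suppose instead that $f(x)<c-A(g+\sigma)$. Then $u\le-A(g+\sigma)$, so $\mathbb E\bar y-c\le u+\sigma\le u/2$. By (4), the increments are $O(|u|S)$ and their variances are $O(u^2S)$. Freedman's inequality with $t=n|u|/2$ gives $\hat y\le c$ with the stated probability.

For (b), apply (5) with $\gamma=g$. The conditional means of the $n|\lambda|$ summands add up to $n\sum_za(z)(f(z)-c)$, with error at most $ng$. Each summand is $O(gs(g))$. Since $\sum_za(z)^2/\lambda(z)\le1$, each has conditional variance $O(g^2s(g)/|\lambda|)$. Apply Freedman's inequality with $t=ng$. ∎

**Lemma 8.** *For a large constant integer $H$, the initial grid can be chosen with at most $H^{J/2+2}$ points, and each cell of level $j$ contains at most $D_jH^{j+2}$ points of $X_j$.*

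*Proof.* By the Hölder bound in C.1, a grid of $O(2^{dJ/\theta})$ points suffices. Suppose the second claim holds at level $j$. Then each cell has at most
$$CD_j16^{dj}\lceil4^{j/\theta}\rceil^d+D_j\le D_jH^{j+1}$$
groups. At most one point survives from each group. The cells are nested and $D_j\le D_{j-1}$, so the claim holds at level $j-1$. ∎

### D.2 Proof of Theorem 2

Privacy follows from Lemma 1. For the analysis, run all levels to completion, with zero noise after time $T$. Gaps are nonnegative, so $R_T$ is at most the total regret of the levels plus $T$ times the gap of the final incumbent.

Let $c^{(j)}$ be the center at the start of level $j$, and write $e=\hat f-f$ within a level. Call a cell of level $j$ *clean* if all its points in $X_j$ have gap at most $A\max\{g_j,\sigma\}$. Call an active point in a clean cell *faulty* if $|e(x)|>4\Gamma g_j$. Define the *marked set* $U_j$ as follows.

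- If $g_j\le\sigma$, it consists of the faulty points.
- If $g_j>\sigma$, it consists of all points of $X_j$ in cells that contain a faulty point.

We also track a reference point. Let $x_J^\circ$ be a best point of $X_J$. Let $x_{j-1}^\circ$ be the maximizer chosen in Step 5 from the group of $x_j^\circ$.

Put $f^+=\max\{f,c^{(j)}\}$. We say that level $j$ *succeeds* if all of the following hold.

- **(S1)** Every $x$ in the group of $x_j^\circ$ is outside $U_j$ and satisfies $|e(x)-e(x_j^\circ)|\le4^{1-j}g_j$.
- **(S2)** $\sum_{i\ge j}|U_i|<N_j$.
- **(S3)** $f^+(w')\ge f(x)-C_1g_j$ for every shortlisted $x$.
- **(S4)** The average in Step 3 satisfies the conclusion of Lemma 7(a).

These notions are used only until the first failure. After a failure, the later sets $U_j$ are defined to be empty.

**Step 1: invariants.** We claim that if all levels above $j$ succeed, then at the start of level $j$:

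- **(I1)** $f^*-Ag_j\le c^{(j)}\le f(w)$.
- **(I2)** The point $x_j^\circ$ is active, lies in a clean cell, and has gap at most $g_0(1+4\sum_{i>j}2^{-i})\le5g_0$.
- **(I3)** Every $x\in X_j$ either lies in a clean cell and has gap at most $Ag_j$, or belongs to some $U_i$ with $i>j$ and has gap at most $Ag_i$.

At level $J$ these hold because $|f|\le B=g_J$. Assume that they hold at level $j\ge1$ and that this level succeeds. Write $g=g_j$, and note that $5\le2\Gamma$.

The shortlist contains a point of gap at most $10\Gamma g$. This is clear if it contains $x_j^\circ$. Otherwise it has $N_j$ points, and by (S2) one of them, $x$, is outside $\bigcup_{i\ge j}U_i$. By (I3), $x$ lies in a clean cell. It is not faulty, so
$$f(x)\ge\hat f(x)-4\Gamma g\ge\hat f(x_j^\circ)-4\Gamma g\ge f(x_j^\circ)-8\Gamma g.$$

By (S4), an update in Step 3 occurs only if $c^{(j)}<\hat y-2g\le f^+(w')$, and then $f^+(w')=f(w')$. So the inequality $c\le f(w)$ is preserved. By (S3) and (S4),
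$$c^{(j-1)}\ge f^+(w')-4g\ge f^*-(10\Gamma+C_1+4)g.$$
This proves (I1) at level $j-1$.

Now let $x\in X_{j-1}\setminus U_j$ lie in a clean cell of level $j$. It survived Step 5 and is not faulty, so $f(x)\ge c^{(j-1)}-10\Gamma g$. Hence
$$\operatorname{gap}(x)\le(20\Gamma+C_1+4)g=Ag_{j-1}.\tag{6}$$
Its cell of level $j-1$ is also clean. Indeed, if $g\le\sigma$, the threshold $A\sigma$ is unchanged and the cells are nested. If $g>\sigma$, its cell of level $j$ has no faulty point, so (6) holds for every survivor in that cell. This proves (I3).

Finally, $\hat f(x_{j-1}^\circ)\ge\hat f(x_j^\circ)\ge f^*-6\Gamma g\ge c^{(j-1)}-6\Gamma g$, so $x_{j-1}^\circ$ survives. It is unmarked by (S1), so its new cell is clean. By (S1), its value is at least $f(x_j^\circ)-4^{1-j}g_j=f(x_j^\circ)-4\cdot2^{-j}g_0$. This proves (I2).

**Step 2: probabilities.** Condition on a past in which all levels above $j$ succeeded, and write $g=g_j$, $c=c^{(j)}$. By (I1), $|f-c|\le A(g+\sigma)$ at the active points of each clean cell. So Lemma 7(b) applies there.

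Let $\psi$ be the residual from Lemma 2 on such a cell. By Lemma 3(i),
$$c+\sum_za_x(z)(f(z)-c)-f(x)=\sum_za_x(z)\psi(z)-\psi(x).$$
The right side is at most $(\Gamma+1)g$ in absolute value. Applying Lemma 7(b) to $a_x/\Gamma$ shows that each point is faulty with probability at most $\delta_j$.

For $x,x'$ in one group, the right sides differ by at most $2\cdot4^{-j}g$. Applying Lemma 7(b) to $4^j(a_x-a_{x'})$ shows that $|e(x)-e(x')|\le4^{1-j}g$, except with probability $\delta_j$.

By Lemma 8 and the choice of $\delta_j$, each active point is marked with probability at most $(16H)^{-(j+2)}$. Since $|X_j|\le N_jH^{j+2}$,
$$\mathbb E|U_j|\le16^{-j}N_j.\tag{7}$$

A union bound over one group shows that (S1) fails with probability at most $16^{-j}$. Since $N_i\le N_j$ for $i\ge j$, Markov's inequality and (7) show that (S2) fails with unconditional probability at most $2\cdot16^{-j}$.

For (S3), start at the best shortlisted point and follow the winners of its matches. Lemma 7(a) applies to every point, by (I1). In round $r$ it fails for a given point with probability at most $2(\delta_j/2)^r$. If it holds for both points of the match, then $f^+$ drops by at most $4\cdot2^{-r/(4q)}g$. So (S3) fails with probability at most $4\delta_j$.

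Condition (S4) fails with probability at most
$$2(\delta_j/2)^{\lceil\sqrt{N_j}\rceil}\le\delta_j/N_j.\tag{8}$$

Let $I$ be the first, that is the highest, level that fails, and put $I=0$ if none does. We have shown that $\mathbb P(I=j)\lesssim16^{-j}$. Therefore
$$\mathbb Eg_I\lesssim g_0.\tag{9}$$

**Step 3: regret of one level.** The active sets are nested. So (I3) at level $j\vee I=\max\{j,I\}$ gives, on every outcome,
$$\operatorname{gap}(x)\le Ag_{j\vee I}+\sum_{i>j}Ag_i\mathbf 1\{x\in U_i\}\qquad(x\in X_j).\tag{10}$$
The right side is determined before level $j$ starts.

Fix $U\subseteq X_j$ and condition on the past. The first three steps of the algorithm play points of $U$ as follows.

- Estimation does so at most $n_j\min\{|U|,3^dN_j\}$ times in expectation, because $\lambda\le1$.
- Selection does so at most $n_j\sum_rr\lceil2^{r/4}\rceil\min\{|U|,4N_j2^{-r}\}$ times.
- Re-centering does so at most $2n_j\sqrt{N_j}\,\mathbf 1\{U\ne\emptyset\}$ times.

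The total is $\lesssim n_j\sqrt{N_j\min\{|U|,N_j\}}$. Apply this to $X_j$ and to each $U_i$ with $i>j$. By (7), (9), (10) and Jensen's inequality, the expected regret of level $j$ is
$$\lesssim n_jN_j\,\mathbb Eg_{j\vee I}+n_j\sum_{i>j}g_i\sqrt{N_j\,\mathbb E|U_i|}\lesssim n_jN_jg_j.\tag{11}$$

**Step 4: the final incumbent.** Let $F_j$ be the event that level $j$ installs an incumbent with $f(w')\le c^{(j)}$. Lemma 7(a) applies to such a point regardless of earlier failures. As in (8), $F_j$ has conditional probability at most $\delta_j/N_j$.

By (I1), the incumbent at the start of level $I$ has gap at most $Ag_I$. Suppose the final incumbent has a larger gap. Then it was installed at some level $j\le I$, and its value is below $c^{(I)}\le c^{(j)}$. So $F_j$ occurs. By (10), the final incumbent satisfies
$$\operatorname{gap}(w)\le Ag_I+\sum_j\mathbf 1_{F_j}\sum_{i>j}Ag_i|U_i|.$$
By (7) and (9), the expectation of the right side is $\lesssim g_0$.

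**Step 5: summation.** We have $Tg_0\le2\max\{T\Delta,Bs_0\}$ and $2^J\le T/s_0$. By (11) and Step 4,
$$\mathbb ER_T\lesssim Tg_0+\sum_{j=0}^Jg_jN(g_j)s(g_j)\big(j+1+\mathbf 1\{g_j>\sigma\}\ln D_j\big).\tag{12}$$

If $g_j\le\sigma$, then $s(g_j)\lesssim(\Delta/g_j)^2s(\Delta)$. Since $g_j\ge2^j\Delta$, these levels contribute $\lesssim T\Delta\sum_j(j+1)2^{-j}\lesssim T\Delta$.

If $g_j>\sigma$, then $s(g_j)\lesssim s_0$. We bound the contribution of these levels in three cases.

- *Matérn, $\nu<d$.* Here $D_j$ is constant and $s_0g_jN(g_j)\le T\Delta\,2^{-j(d/\nu-1)}$, so the contribution is $\lesssim T\Delta$. Moreover $Bs_0\le s_0\Delta N(\Delta)\le T\Delta$, so $Tg_0\le2T\Delta$.
- *Matérn, $\nu=d$.* Here $g_jN(g_j)=B$, so the contribution is $\lesssim Bs_0(J+1)^2$.
- *Matérn with $\nu>d$, or SE.* Here $\sum_jg_jN(g_j)\lesssim B$ and $\ln D_j\lesssim J+1$, so the contribution is $\lesssim Bs_0(J+1)$.

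Since $J+1\lesssim\ln(1+T/s_0)$, the theorem follows. ∎

### D.3 Proof of Theorem 3

It remains to prove the SE upper bound. We may assume $\Delta<B$, and must then show $R_T^*\lesssim T\Delta+Bs_0$. Put $n=T/s_0$. Theorem 2 suffices if $n$ is below a constant or if $\Delta\ge B\ln n/n$.

In the remaining case, $J\asymp\ln n$. Also $T=N(\Delta)s(\Delta)\ge s_0(\sigma/\Delta)^2$, which gives
$$\sigma\le B\ln n/\sqrt n.\tag{13}$$
Let $K=\lceil2\log_2J\rceil$, so that $K\le J/2$ for large $n$. We replace the first $K$ levels by a warm-up.

**Evaluating one point.** Start with $c=0$ and $g=B$. If $|f(x)-c|\le Ag$ and $g\ge\sigma$, then by Lemma 7(a) an average of $O(s_0\ln(2/\delta))$ responses through $Q(c,g,g)$ is within $2g$ of $f(x)$, except with probability $\delta$. Take this average as the new $c$ and halve $g$.

Repeating this evaluates $f(x)$ to accuracy $B2^{-u}$, provided that $B2^{-u}\ge2\sigma$. For total failure probability $\delta$, it uses $O(s_0u\ln(2u/\delta))$ responses.

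**Extrapolating.** Take a cube of side $2^{-k}$ in $\mathcal D$, with an equally spaced tensor grid of $m+1$ points per axis. Let $\mathcal I=\mathcal I_1\cdots\mathcal I_d$ be tensor interpolation on this grid. In one variable, Newton's formula gives on all of $[0,1]$
$$|\mathcal I_iv|\le\sum_{a\le m}\frac{\|v^{(a)}\|_\infty}{a!},\qquad|v-\mathcal I_iv|\le\frac{\|v^{(m+1)}\|_\infty}{(m+1)!}.$$
Write $f-\mathcal If=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(1-\mathcal I_i)f$ and use $(*)$ from C.1. This gives $|f-\mathcal If|\le BC^m/\sqrt{m!}$ on $\mathcal D$, which is at most $B2^{-k-1}$ for some $m=O(k)$.

Each Lagrange basis polynomial is at most $(m2^k)^{md}$ in absolute value on $\mathcal D$. So for a suitable constant $C_3$, node values accurate to $B2^{-C_3k^2}$ give an interpolant $\tilde f_k$ with
$$|\tilde f_k-f|\le B2^{-k}\quad\text{on }\mathcal D.\tag{14}$$
For $k\le K$ this accuracy is attainable when $n$ is large, by (13) and because $K^2=O((\ln\ln n)^2)$.

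**The warm-up.** Take any $w_0\in\mathcal D$. For $k=1,\dots,K$, build $\tilde f_k$ from a cube of side $2^{-k}$ that contains $w_{k-1}$, and let $w_k$ maximize $\tilde f_k$ over $\mathcal D$. Allow (14) to fail with probability $2^{-k}$ for $k<K$, and with probability $1/n$ for $k=K$.

By (14), $\mathbb E\operatorname{gap}(w_{k-1})\lesssim B2^{-k}$. The function $f$ is $O(B)$-Lipschitz, so each play in stage $k$ has expected gap $\lesssim B2^{-k}$. The stage has deterministic length $O(s_0k^C)$, with an extra factor $\ln n$ when $k=K$. Since $2^K\ge J^2$, the expected regret of the warm-up is
$$\lesssim Bs_0\Big(\sum_kk^C2^{-k}+K^C2^{-K}\ln n\Big)\lesssim Bs_0.$$

**Continuing with Algorithm 1.** Start at level $J'=J-K$, where $g=g_{J'}=B2^{-K}$. Set $w=w_K$ and $c=\tilde f_K(w)-g$. Let $X_{J'}$ consist of the points $x$ of the initial grid with $\tilde f_K(x)\ge\tilde f_K(w)-3g$. By Lemma 8, $|X_{J'}|\le H^{J'+2}$.

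A failure of (14) at stage $K$ costs at most $2BT/n=2Bs_0$ in expectation. If there is no such failure, then $f^*-2g\le c\le f(w)$, the best grid point lies in $X_{J'}$, and every point of $X_{J'}$ has gap at most $5g$. Thus (I1)–(I3) hold at level $J'$, and (12) holds with the sum restricted to $j\le J'$.

The levels with $g_j\le\sigma$ again contribute $\lesssim T\Delta$. The others contribute
$$\lesssim Bs_0J\sum_{i\ge K}i^d2^{-i}\lesssim Bs_0\,JK^d2^{-K}\lesssim Bs_0.$$
Hence $\mathbb ER_T\lesssim T\Delta+Bs_0$. ∎
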